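# The Price of Unknown Sparsity in the Multi-armed Bandit Problem with High-dimensional Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the linear bandit problem with $p$ covariates, $N$ visits and $q$-sparse arm-specific coefficients. Without a margin condition, Qian, Ing and Liu (2024) obtained regret of order $q\sqrt{N\log(p\vee N)}$ with an algorithm that is given the order of $q$. They asked whether this input can be removed and whether the dependence on sparsity can be matched by a lower bound. We answer both questions. Suppose the covariates have a second moment matrix bounded below on the region where each competitive arm is optimal. We give a polynomial-time algorithm that has no information on $q$ and, after an initial screening stage, incurs regret of order $q^{2/3}\sqrt{N\log(p\vee N)}$. The exponent $2/3$ is optimal in high dimensions. More generally, regret $B$ on one-sparse problems forces regret of order $(qN\log p)^{2/3}B^{-1/3}$ on $q$-sparse problems, and the algorithm attains this trade-off all the way to the minimax rate $\sqrt{qN\log p}$. Still without knowing $q$, it improves to square-root dependence on $q$ when the largest sparse eigenvalue is bounded, and to polylogarithmic regret under a margin condition.

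**Key Words:** adaptation to sparsity, contextual bandits, experimental design, minimax regret, weighted lasso

## 1. Introduction

A clinic choosing among treatments, or a website choosing among articles, sees a long list of characteristics for each user and learns the outcome only of the option it selects. Usually few of the characteristics matter. How few is rarely known in advance, yet most algorithms need this number to decide how much to explore. This paper determines the cost of not knowing it.

We work with the linear bandit problem with covariates, in which each arm has its own coefficient vector. Goldenshluger and Zeevi (2013) in fixed dimension and Bastani and Bayati (2020) in high dimension obtained polylogarithmic regret under a margin condition. Qian, Ing and Liu (2024), abbreviated QIL below, removed that condition. Their main result (QIL, Theorem 3) is

$$
\mathrm E(R_N)\lesssim l\,q_*^2\,\zeta^{-2}\log p_N+q_*\sqrt{N\log p_N}. \tag{1}
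$$

Here $l$ is the number of arms, $p_N=p\vee N$, $\zeta$ is a lower bound on the gap of the arms that are never optimal, and $q_*$ is a constant multiple of the sparsity $q$ that is supplied to the algorithm. Under a margin condition the same algorithm has regret $O(lq_*^2\log p_N\log N)$ (QIL, Theorem 7). Their Remark 6 leaves open whether the sparsity bound can be unknown, and whether a matching bound in the sparsity exists.

Other work gives partial answers. General methods based on inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022) or on posterior sampling (Flynn et al., 2025) reach $\sqrt{lqN}$, up to logarithms, when $q$ is known. When $q$ is unknown they give $q\sqrt{lN}$, and in both cases they rely on a search over supports. Greedy lasso algorithms need no sparsity input. The bound of Oh et al. (2021) is of order $q\sqrt{N\log p_N}$, and Ariu et al. (2022) obtain logarithmic regret under a margin. These results assume symmetry or diversity conditions under which every greedy rule explores. Square-root dependence on $q$ is available under such conditions if the covariates are also bounded in Euclidean norm or are sub-Gaussian vectors (Oh et al., 2021; Ren and Zhou, 2024). Lee et al. (2025) need a design condition only on the optimal arm, but they assume a margin and use $q$. Liu and Song (2025) nearly determine the logarithmic rate under stronger distributional conditions, with stage lengths that depend on $q$.

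Our contribution has three parts.

First, we give an algorithm whose regret after screening is of order $q^{2/3}\sqrt{N\log p_N}$ with no sparsity input (Section 5.2). It runs in polynomial time under the minimum eigenvalue condition that QIL offer as sufficient for their design assumption. To our knowledge, no earlier algorithm without a sparsity input, of any computational cost, has a $\sqrt N$ bound that is sublinear in $q$ in this setting. If $q_*$ is supplied, then under the assumptions of QIL the factors $q_*^2$ and $q_*$ in (1) become $q_*$ and $\sqrt{q_*}$.

Second, we prove a lower bound that matches in $q$, $N$ and $\log p$ along the whole trade-off between sparse and less sparse problems (Section 5.2). Adaptation in bandits is known to have a price (Lattimore, 2015; Marinov and Zimmert, 2021; Zhu and Nowak, 2022), and the known trade-offs constrain the product of two regrets. Here the regrets $B$ at sparsity one and $R$ at sparsity $q$ obey the different law $BR^3\asymp(qN\log p)^2$.

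Third, the algorithm adapts to a bounded largest eigenvalue and to a margin condition, again without knowing $q$ (Section 6).

Several of our tools have precedents. The stage-wise analysis of inverse gap weighting follows Simchi-Levi and Xu (2022), and Foster et al. (2021) also tune such weights by the estimated frequency of near ties. Square-root inverse propensity weights were used to stabilize variances for inference by Hadad et al. (2021) and Zhang et al. (2021). Designs that minimize estimated regret appear in Wagenmaker et al. (2021). Solving a program on all arrivals so far and acting only on the latest is a device of Kesselheim et al. (2014), and the backward martingale that we use with it is familiar from conformal prediction (Vovk et al., 2005). Our lower bound hides many weak coefficients, as in Ingster et al. (2010) and Cai and Guo (2017).

Section 2 gives the setting. Sections 3 and 4 describe the algorithm and its estimator, and Sections 5 and 6 state the results. All proofs are in the Supplement.

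We write $n$ for a visit, $k$ for a stage, $t$ for a visit within a stage, and $i$ for an arm. Also $[m]=\{1,\dots,m\}$, and $|A|_\infty$ is the largest absolute entry of a matrix $A$. The symbols $\mathrm E_X$ and $P_X$ integrate over a fresh covariate with everything else held fixed. The constant $C$ may change between lines and depends only on $c_1$ and $c_*$ below.

## 2. Setting for linear bandits with unknown sparsity

There are $l\ge2$ arms, indexed by $\mathcal I=[l]$, and $N\ge3$ visits. At visit $n$ the agent sees $X_n\in\mathbb R^p$, chooses an arm $I_n$, and receives $Y_n=X_n^T\beta_{I_n}+\varepsilon_{I_n,n}$. The vectors $(X_n,\varepsilon_{1,n},\dots,\varepsilon_{l,n})$ are i.i.d. The sparsity is $q=1\vee\max_i\|\beta_i\|_0$.

### 2.1. Definitions and assumptions

Like QIL, we take bounded covariates, $\ell_1$-bounded coefficients and sub-Gaussian errors, with known bounds. After rescaling covariates and rewards by constants, this means

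$$
\|X\|_\infty\le1,\qquad \|\beta_i\|_1\le \tfrac12,\qquad \mathrm E(e^{v\varepsilon_{i,n}}\mid X_n)\le e^{v^2/2}\quad(v\in\mathbb R). \tag{2}
$$

Let $\Delta_i(x)=\max_jx^T\beta_j-x^T\beta_i\in[0,1]$ be the gap of arm $i$. Let $\mathcal T_i=\{x:x^T\beta_i>\max_{j\ne i}x^T\beta_j\}$ and $\Sigma_i=\mathrm E(XX^T\mid X\in\mathcal T_i)$. The arms split into unknown sets $\mathcal I_o$ of competitive arms and $\mathcal I_u$ of non-competitive arms.

**Assumption 1.** $P(X\in\mathcal T_i)>c_1$ for each $i\in\mathcal I_o$.

**Assumption 2.** $\Delta_i(X)>\zeta$ almost surely for each $i\in\mathcal I_u$, where $\zeta\in(0,1]$ may depend on $N$.

**Assumption 3.** For an integer $s_*$ with $q\le s_*\le p$, each $i\in\mathcal I_o$ satisfies $v^T\Sigma_iv\ge c_*\|v\|_2^2$ whenever $\|v\|_0\le2s_*$.

The positive numbers $c_1,c_*,\zeta$ and $s_*$ are available to the algorithm. Two values of $s_*$ are of most interest.

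- With $s_*=p$, Assumption 3 reads $\lambda_{\min}(\Sigma_i)\ge c_*$ and carries no information about $q$.
- With $s_*=\lfloor q_*/2\rfloor$, it follows from Assumption 3 of QIL, which is imposed at order $q_*=C_1q$. Their analysis takes $C_1>2$; see their (A.41).

Put $\kappa=c_1c_*\le1$. Let $\mathcal M$ be the closed convex set of symmetric matrices $\Gamma$ with $v^T\Gamma v\ge\kappa\|v\|_2^2$ for all $\|v\|_0\le2s_*$. Assumptions 1 and 3 give

$$
\mathrm E\{XX^T1(X\in\mathcal T_i)\}\in\mathcal M\quad(i\in\mathcal I_o),\qquad \Sigma:=\mathrm E(XX^T)\in\mathcal M. \tag{3}
$$

### 2.2. Algorithm evaluation

The cumulative regret is $R_N=\sum_{n\le N}\Delta_{I_n}(X_n)$. For lower bounds we use the class $\mathcal P(q)$ of two-armed problems that have sparsity at most $q$, satisfy (2), have both arms competitive, and satisfy Assumptions 1 and 3 with $c_1=1/5$, $c_*=10^{-4}$ and $s_*=p$. On this class one may take $\zeta=1$. A strategy that does not know the sparsity is judged by its worst expected regret on all the classes $\mathcal P(q)$ at once.

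### 2.3. An example with hidden weak coefficients

Take positive integers $d,m,M$ with $1+dmM^2\le p$, and $\epsilon>0$ with $dm\epsilon\le1/8$. Set $\omega=m\epsilon\sqrt d/8$. Label $dmM^2$ of the coordinates $2,\dots,p$ by $(a,j,b,j')\in[d]\times[M]\times[m]\times[M]$. Each visit is easy or hard with probability $1/2$.

- At an *easy* visit, the coordinates of $X$ are independent random signs.
- At a *hard* visit, the first coordinate is $-4\omega$ and coordinate $(a,j,b,j')$ equals $\xi_{a,j}$, where the $\xi_{a,j}$ are independent and uniform on $[-1,1]$. The other coordinates are zero.

Rewards take the values $\pm1$, and $\beta_1=0$. In the *base problem*, $\beta_2=(1/4,0,\dots,0)^T$, so arm 2 loses $\omega$ at every hard visit. An *alternative* is specified by $J\in[M]^d$ and $J'\in[M]^{d\times m}$. It adds $\epsilon$ to $\beta_2$ at the $dm$ coordinates $(a,J_a,b,J'_{a,b})$.

**Proposition 1.** *The base problem belongs to $\mathcal P(1)$, and every alternative belongs to $\mathcal P(1+dm)$. Under every alternative, with probability at least $1/8$ a visit is hard and has $X^T\beta_2\ge\omega$.*

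When $\epsilon$ is a small multiple of $\sqrt{\log p/N}$, the easy visits do not reveal the added coefficients. At hard visits these coefficients add up in groups of $m$ and change the optimal arm. They can be detected there, but only by paying $\omega$ per observation in the base problem.

## 3. A multi-stage algorithm without a sparsity input

The algorithm has an initial sample size $\tau_0$ and two further parameters. The parameter $s_0\ge1$ sets the exploration budget, and $s_0=1$ is the default. The parameter $h\ge0$ serves only to exploit a margin, and may be taken as zero until Section 6.

Stage $k\ge1$ has two halves of $N_k=2^k\lceil\log p_N\rceil$ visits each. Its covariates are numbered $X_1,\dots,X_{2N_k}$, and $\hat P_t$ is the empirical distribution of the first $t$ of them. With $C_*=3000/(\kappa\sqrt{c_1})$, set

$$
\lambda_k=\sqrt{\log p_N/N_k},\qquad \delta_k=\sqrt{s_0}\,\lambda_k,\qquad \mathcal R_k=\{2^j\lambda_k:\ j=0,1,\dots,\ \ 2^j\le10C_*s_*\}.
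$$

**Algorithm 1.** Stage-wise allocation with a least-regret design.

1. Play each arm for $\tau_0$ consecutive visits and compute $\tilde\beta_i$ by (7) below. Let $\tilde P$ be the empirical distribution of the first $\tau_0$ covariates. Let $\hat{\mathcal I}$ consist of the arms $i$ such that
$$
\tilde P\Big(\max_{j\in\mathcal J}X^T\tilde\beta_j-X^T\tilde\beta_i\le\zeta/2\Big)\ge c_1/2\quad\text{for all }\mathcal J\subset\mathcal I,\ 1\le|\mathcal J|\le1/c_1. \tag{4}
$$
If there is no such arm, let $\hat{\mathcal I}=\{1\}$. Set $k=1$ and $\hat\beta_{i,1}=0$.

2. For $i\in\hat{\mathcal I}$, put $\hat\Delta_{i,k}(x)=\max_{j\in\hat{\mathcal I}}x^T\hat\beta_{j,k}-x^T\hat\beta_{i,k}$. The *greedy arm* at $x$ is the first arm with zero estimated gap. Play it throughout the first half of stage $k$.

3. Let $r_{i,k}$ be the largest $r\in\mathcal R_k$ with $\hat P_{N_k}(r/2<\hat\Delta_{i,k}\le r)\ge hr$, or $\lambda_k$ if there is none. Define
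$$
g_{i,k}(x)=\frac{\delta_k}{\delta_k\vee\hat\Delta_{i,k}(x)}\,1\{\hat\Delta_{i,k}(x)\le r_{i,k}\}. \tag{5}
$$

4. At each visit $t=N_k+1,\dots,2N_k$, observe $X_t$. For each $i\in\hat{\mathcal I}$, solve the following program over functions $w$ from the support of $\hat P_t$ to $[0,1]$:
$$
\text{minimize }\hat P_t(w\hat\Delta_{i,k})\quad\text{subject to}\quad \min_{\Gamma\in\mathcal M}|\hat P_t(wXX^T)-\Gamma|_\infty\le4\lambda_k. \tag{6}
$$
Take the solution of least $L_2(\hat P_t)$ norm, or $w=0$ if the program is infeasible, and put $w_{i,t}=w(X_t)$. Give arm $i$ probability $\{g_{i,k}(X_t)+w_{i,t}\}/(2|\hat{\mathcal I}|)$, and add the remaining probability to the greedy arm. Draw the arm from these probabilities $\pi_{i,t}$.

5. Compute $\hat\beta_{i,k+1}$ by (7) from the second half of the stage. Increase $k$ by one and return to Step 2, until $N$ visits have been made.

Program (6) seeks the cheapest set of users on which arm $i$ has a well-conditioned design. By (3), the unknown region $\mathcal T_i$ is a feasible choice with high probability. The solution therefore costs no more, in estimated regret, than playing arm $i$ where it is truly optimal. This comparison takes the place of the confidence widths through which $q_*$ enters the algorithm of QIL.

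## 4. Coefficient estimation

Suppose arm $i$ was chosen with probabilities $\pi_{i,1},\dots,\pi_{i,m}$ at $m$ visits, and let $\lambda=\sqrt{\log p_N/m}$. Its estimate minimizes

$$
\frac1m\sum_{t=1}^m\frac{1(I_t=i)}{\sqrt{\pi_{i,t}}+\lambda}\,(Y_t-X_t^T\beta)^2+48\lambda\|\beta\|_1
\quad\text{over }\ \|\beta\|_1\le\tfrac12,\ \ \|\beta\|_0\le s_*. \tag{7}
$$

In Step 1 we use the $\tau_0$ visits of arm $i$, with $\pi_{i,t}=1$.

The ordinary lasso controls the squared prediction error weighted by $\pi$. The weights in (7) leave the noise level unchanged in order, but control the error weighted by $\sqrt\pi$. This is a much stronger guarantee where the arm is rarely played.

**Remark 1.** For $s_*=p$, we have $\mathcal M=\{\Gamma\succeq\kappa I\}$ and the support constraint in (7) is void. Then (6) is a semidefinite program and (7) is a convex quadratic program. The proofs need only that the chosen solution of (6) depend on the current stage through $\hat P_t$. Errors of $\lambda_k$ in its constraint, $1/N$ in its objective and $\lambda^2$ in the objective of (7) change only constants. For fixed $c_1$, the algorithm therefore runs in time polynomial in $N$, $p$ and $l$. We make no such claim for $s_*<p$.

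## 5. Understanding algorithm performance

Let $C_0=\{2\cdot10^6/(\kappa c_1^2)\}^2$. We require

$$
\tau_0\ge C_0\log p_N\,\min(q\zeta^{-2},\zeta^{-4}). \tag{8}
$$

The second term of the minimum allows (8) to be met with no knowledge of $q$. All our upper bounds are trivial if $l\tau_0\ge N$, so we assume $l\tau_0<N$. Then $l\le N$, and $N_k\le N$ for every stage that is started. In the analysis we let the last stage run to its end, which can only add regret.

### 5.1. Outline of the analysis

Assumptions 1–3 and (8) are in force in this subsection. The first step identifies the competitive arms.

**Proposition 2.** *The event $F_0=\{\hat{\mathcal I}=\mathcal I_o\}$ has probability at least $1-9N^{-5}$.*

The second step shows that the design is both cheap and informative.

**Proposition 3.** *Condition on the stages before $k$, suppose $F_0$ holds, and let $i\in\mathcal I_o$. For $N_k<t\le2N_k$,*

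$$
\mathrm E\{w_{i,t}\hat\Delta_{i,k}(X_t)\}\le \mathrm E_X\{1(X\in\mathcal T_i)\hat\Delta_{i,k}(X)\}+2p_N^{-6}. \tag{9}
$$

*With probability at least $1-(2N+2)p_N^{-6}$, all $v$ with $\|v\|_0\le2s_*$ satisfy*

$$
\frac1{N_k}\sum_{t=N_k+1}^{2N_k}w_{i,t}(X_t^Tv)^2\ge\kappa\|v\|_2^2-8\lambda_k\|v\|_1^2. \tag{10}
$$

The third step bounds the estimation errors. Write $v_{i,k}=\hat\beta_{i,k}-\beta_i$ and $u_k=C_*q\lambda_k$. Let $F_k$ be the event that, for all $i\in\mathcal I_o$,

$$
\mathrm E_X\big\{\sqrt{g_{i,k}(X)}\,(X^Tv_{i,k+1})^2\big\}+\|v_{i,k+1}\|_2^2\le Cq\lambda_k^2,\qquad \|v_{i,k+1}\|_1\le u_{k+1}, \tag{11}
$$

$$
\sup_{a<b}\big|(\hat P_{N_k}-P_X)(a<\hat\Delta_{i,k}\le b)\big|\le4\lambda_k. \tag{12}
$$

**Proposition 4.** *On $F_0$, the conditional probability of $F_k$ given the stages before $k$ is at least $1-6N^{-4}$.*

Thus $U_k=F_0\cap\dots\cap F_{k-1}$ is determined before stage $k$, and $P(U_k^c)\le7N^{-3}$. On $U_k$ we have $\|v_{i,k}\|_1\le u_k$. This includes $k=1$, because $\lambda_1\ge1/2$.

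The last step converts (11) into a bound on the part of the error that can cause regret,

$$
D_k(x)=\max_{i\in\mathcal I_o}\big\{|x^Tv_{i,k}|-\Delta_i(x)/2\big\}.
$$

**Proposition 5.** *On $U_k$, for almost all $x$ and all $i\in\mathcal I_o$,*

$$
D_k\ge0,\qquad \Delta_i\le2\hat\Delta_{i,k}+4D_k,\qquad \hat\Delta_{i,k}\le\tfrac32\Delta_i+2D_k. \tag{13}
$$

*Moreover $\mathrm E_XD_k\le C\phi_k$, where $\phi_k=(s_0^{1/2}+q^{2/3}s_0^{-1/6})\lambda_k+hq^2\lambda_k^2$.*

To see where the exponent comes from, consider an error of size $a$. It matters only where the gap is at most of order $a$, and there $g_{i,k}$ is at least of order $\delta_k/a$. So (11) gives roughly $a^2\sqrt{\delta_k/a}\lesssim q\lambda_k^2$, that is, $a\lesssim(q\lambda_k^2)^{2/3}\delta_k^{-1/3}$.

### 5.2. Upper and lower bounds on cumulative regret

#### 5.2.1. Upper bound

**Theorem 1.** *Under Assumptions 1–3 and (8), for every $s_0\ge1$ and $h\ge0$, Algorithm 1 satisfies*

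$$
\mathrm E(R_N)\le l\tau_0+C\big(s_0^{1/2}+q^{2/3}s_0^{-1/6}\big)\sqrt{N\log p_N}+Chq^2\log p_N\log N .
$$

Two choices of parameters give direct comparisons with (1).

**Corollary 1.** *Suppose Assumptions 1–3 hold, and take $h=0$.*

*(a) (No sparsity input.) Let $s_0=1$ and $\tau_0=\lceil C_0\min(\zeta^{-4}\log p_N,\sqrt{N\log p_N})\rceil$. Whenever $\min(q\zeta^{-2},\zeta^{-4})\le\sqrt{N/\log p_N}$,*

$$
\mathrm E(R_N)\le l\tau_0+Cq^{2/3}\sqrt{N\log p_N}\le C(l+q^{2/3})\sqrt{N\log p_N}.
$$

*(b) (Sparsity bound supplied.) Let $s_0=s_*$ and $\tau_0=\lceil C_0s_*\zeta^{-2}\log p_N\rceil$. Then*

$$
\mathrm E(R_N)\le Cl\,s_*\zeta^{-2}\log p_N+C\sqrt{s_*N\log p_N}.
$$

The bound in (a) does not involve $s_*$, so it applies with $s_*=p$. Its side condition holds for every $q$ if $\zeta\ge(\log p_N/N)^{1/8}$. For smaller gaps, it holds whenever the first term of (1) is at most the second.

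#### 5.2.2. Lower bound

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds whenever $q\ge2$, $p\ge q^6$ and $N\ge q^2\log p$. For every strategy and every $s_0\ge1$,*

$$
\sup_{\mathcal P(1)}\mathrm E(R_N)\le\sqrt{s_0N\log p}\quad\Longrightarrow\quad\sup_{\mathcal P(q)}\mathrm E(R_N)\ge c\,q^{2/3}s_0^{-1/6}\sqrt{N\log p}.
$$

*In addition, every strategy has $\sup_{\mathcal P(q)}\mathrm E(R_N)\ge c\sqrt{qN\log p}$.*

Suppose also that $p$ is at least a fixed power of $N$, so that $\log p_N\asymp\log p$. Then Theorem 1 with $h=0$ and Theorem 2 agree up to constants for all $1\le s_0\le q$. With a budget of order $B=\sqrt{s_0N\log p}$ on $\mathcal P(1)$, the best possible regret on $\mathcal P(q)$ has order

$$
(qN\log p)^{2/3}B^{-1/3}.
$$

The minimax rate on $\mathcal P(q)$ is $\sqrt{qN\log p}$. Being rate-optimal on $\mathcal P(1)$ therefore costs a factor of exactly $q^{1/6}$ on $\mathcal P(q)$.

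Corollary 1(a) imposes the eigenvalue condition at one order $2s_*$ for all the sparsity levels to which it adapts. This cannot be replaced by an order that shrinks with the unknown sparsity. Fix an integer $C_1\ge2$. Define $\mathcal P^\circ(q)$ like $\mathcal P(q)$, except that a problem of sparsity $q'\le q$ need satisfy the eigenvalue bound only for $\|v\|_0\le C_1q'$.

**Proposition 6.** *Let $q>2C_1$, $p\ge q^6$ and $B\ge\max(\sqrt{N\log p},\,q^{3/2}\log p)$. A strategy with expected regret at most $B$ on $\mathcal P^\circ(1)$ has worst expected regret at least $c'qN\log p/B$ on $\mathcal P^\circ(q)$, where $c'>0$ depends only on $C_1$.*

On these larger classes, then, a product trade-off of the kind found by Marinov and Zimmert (2021) returns. A bound of order $q^{\gamma}\sqrt{N\log p}$ for all $q$ is impossible there for any $\gamma<1$.

## 6. Adaptive performance

### 6.1. Benefit of a bounded largest eigenvalue

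The example of Section 2.3 uses strongly correlated covariates. Without them, the algorithm reaches square-root dependence on $q$ with no sparsity input. Let $\Lambda=\max\{v^T\Sigma v:\|v\|_2=1,\ \|v\|_0\le q\}$, which the algorithm does not know.

**Theorem 3.** *Under the conditions of Theorem 1, for every $h\ge0$,*

$$
\mathrm E(R_N)\le l\tau_0+C\sqrt{(s_0+\Lambda q)N\log p_N}.
$$

### 6.2. Benefit of a margin condition

The next condition is implied by Assumption 4 of QIL. Like theirs, it allows exact ties.

**Assumption 4.** $P(0<\Delta_i(X)\le\delta)\le L\delta$ for all $\delta>0$ and $i\in\mathcal I_o$.

**Theorem 4.** *Suppose Assumption 4 and the conditions of Theorem 1 hold. Let $\bar q=q$ if $h\ge2L+2$, and $\bar q=s_*$ otherwise. Then*

$$
\mathrm E(R_N)\le l\tau_0+C(1+L\bar q^{\,2}\log p_N\log N).
$$

In particular, the tuning in Corollary 1(b) keeps the rate of Theorem 7 of QIL while improving their Theorem 3.

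**Remark 2.** Take $s_*=p$, $s_0=1$, $h=\log N$ and $\tau_0=\lceil C_0\zeta^{-4}\log p_N\rceil$. This polynomial-time algorithm is given none of $q$, $\Lambda$ and $L$. Apart from the screening cost $l\tau_0$, its regret is at most a constant times

$$
\min\Big\{q^{2/3}\sqrt{N\log p_N}+q^2\log p_N(\log N)^2,\ \ \sqrt{\Lambda qN\log p_N}\Big\}.
$$

It is also $O(q^2\log p_N\log N)$ under Assumption 4 with fixed $L$, once $\log N\ge2L+2$. The additive term in the display is dominated by the term before it if $q\le(N/\log p_N)^{3/8}(\log N)^{-3/2}$.

## 7. Discussion

Knowing that each competitive arm has a well-conditioned optimal region lets an algorithm choose its design without knowing its own estimation error. This reduces the price of unknown sparsity from a factor $\sqrt q$ to a factor $q^{1/6}$, and no further reduction is possible.

Several questions remain. The condition $p\ge q^6$ and the numerical constants have not been optimized, and we have not studied the algorithm empirically. Theorem 4 removes the sparsity input from the logarithmic bound, but we do not claim that its rate is optimal. We also do not address the variable selection results of QIL. Finally, we do not know whether the bound of Corollary 1(b) can be attained in polynomial time under a sparse eigenvalue condition alone.

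# Supplement

## A. Proofs of main propositions and theorems

We use $|v^TAv|\le|A|_\infty\|v\|_1^2$ without comment, together with four standard facts.

- **Hoeffding–Azuma.** Consider at least $m$ martingale differences, each confined to a predictable interval of length 2. Their average exceeds $4\sqrt{\log p_N/m}$ in absolute value with probability at most $2p_N^{-8}$.
- **Bernstein** (Boucheron et al., 2013, Theorem 2.10). If the $W_t$ are independent, $|W_t|\le b$ and $\sum\mathrm EW_t^2\le V$, then $\sum(W_t-\mathrm EW_t)>\sqrt{2Vx}+bx/3$ with probability at most $e^{-x}$.
- **Massart (1990).** An empirical distribution function based on $m$ independent observations has uniform error above $x$ with probability at most $2e^{-2mx^2}$.
- **Ball (1986).** If $\xi$ is uniform on $[-1,1]^d$ and $\|u\|_2=1$, then the density of $u^T\xi$ is at most $1/\sqrt2$.

Lemmas 1 and 2 are stated and proved in Section B.

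### A.1. Proof for Section 2.3

*Proof of Proposition 1.* Condition (2) holds because $4\omega\le1$, $\|\beta_2\|_1\le3/8$ and the rewards are signs. The added coefficients change the mean reward by at most $1/8$. Hence easy visits with first coordinate $1$ lie in $\mathcal T_2$, and those with first coordinate $-1$ lie in $\mathcal T_1$. Each of these events has probability $1/4$ and conditional second moment matrix $I$. Thus $P(X\in\mathcal T_i)\ge1/4$ and $\Sigma_i\succeq I/4$.

At a hard visit under an alternative, $X^T\beta_2=\omega(8S-1)$ with $S=d^{-1/2}\sum_a\xi_{a,J_a}$. By symmetry and Ball's bound, $P(S\ge1/4)\ge1/2-1/(4\sqrt2)>1/4$. □

### A.2. Proofs for Section 5.1

*Proof of Proposition 2.* Let $\lambda_0=\sqrt{\log p_N/\tau_0}$. Outside an event of probability $9lp_N^{-6}\le9N^{-5}$, the following all hold:

- the conclusion of Lemma 1, for every arm;
- the empirical second moment matrix of each arm's $\tau_0$ visits is within $4\lambda_0$ of $\Sigma$ in $|\cdot|_\infty$;
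- $\tilde P(\mathcal T_i)\ge c_1-4\lambda_0\ge3c_1/4$ for every $i\in\mathcal I_o$.

Fix an arm $j$ and let $v=\tilde\beta_j-\beta_j$. Since $\|v\|_1\le1$, Lemma 1 shows that both $v^T\Sigma v$ and $\tilde P(X^Tv)^2$ are at most $96\lambda_0\min(1,\sqrt q\|v\|_2)$. By (3), $\|v\|_2\le96\sqrt q\lambda_0/\kappa$. With (8), this gives

$$
\tilde P(X^Tv)^2\le\frac{96^2}{\kappa}\min(\lambda_0,q\lambda_0^2)\le\frac{96^2\zeta^2}{\kappa\sqrt{C_0}}\le\frac{c_1^2\zeta^2}{128}.
$$

Hence $\tilde P(|X^Tv|\ge\zeta/4)\le c_1^2/8$. For any $i$ and $\mathcal J$ in (4), all arms in $\mathcal J\cup\{i\}$ therefore have prediction error below $\zeta/4$ outside a set of $\tilde P$-measure at most $c_1/4$.

If $i\in\mathcal I_o$, the event in (4) contains the part of $\mathcal T_i$ outside that set, so its measure is at least $c_1/2$. If $i\in\mathcal I_u$, take $\mathcal J=\mathcal I_o$. This set has at most $1/c_1$ elements and almost surely contains an optimal arm. By Assumption 2, the event in (4) then has measure at most $c_1/4$. □

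*Proof of Proposition 3.* Let $w^{(t)}$ be the function chosen at visit $t$. It is determined by $\hat P_t$. By (3) and Hoeffding's inequality, the indicator of $\mathcal T_i$ is feasible for (6) except with probability $2p_N^{-6}$.

Let $\mathcal G_t=\sigma(\hat P_t,X_{t+1},\dots,X_{2N_k})$. By exchangeability, the conditional law of $X_t$ given $\mathcal G_t$ is $\hat P_t$. Therefore

$$
\mathrm E\{w_{i,t}\hat\Delta_{i,k}(X_t)\}=\mathrm E\,\hat P_t(w^{(t)}\hat\Delta_{i,k})\le\mathrm E\,\hat P_t(1_{\mathcal T_i}\hat\Delta_{i,k})+2p_N^{-6},
$$

which is (9).

Next, $W_t=w_{i,t}X_tX_t^T-\hat P_t(w^{(t)}XX^T)$ is $\mathcal G_{t-1}$-measurable, $\mathcal G_t\subset\mathcal G_{t-1}$, and $\mathrm E(W_t\mid\mathcal G_t)=0$. Read in decreasing order of $t$, each entry of $W_t$ is thus a martingale difference confined to a predictable interval of length 2. So $|N_k^{-1}\sum_tW_t|_\infty\le4\lambda_k$ except with probability $2p_N^{-6}$.

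All $N_k$ programs are feasible except with probability $2Np_N^{-6}$. In that case $\hat P_t\{w^{(t)}(X^Tv)^2\}\ge\kappa\|v\|_2^2-4\lambda_k\|v\|_1^2$ for each $t$ and all $\|v\|_0\le 2s_*$. Averaging over $t$ gives (10). □

*Proof of Proposition 4.* Fix $i\in\mathcal I_o$, and write $l_o=|\mathcal I_o|\le1/c_1$, $g=g_{i,k}$, $v=v_{i,k+1}$ and $\lambda=\lambda_k$. Massart's inequality gives (12) except with probability $2p_N^{-8}$.

The function $g$ is fixed before the second half of the stage. Except with probability $2p_N^{-6}$, the average of $\sqrt{g(X_t)}X_tX_t^T$ over that half is therefore within $4\lambda$ of $\mathrm E_X\{\sqrt{g}\,XX^T\}$ in $|\cdot|_\infty$. Concavity of the square root and $w_{i,t}\le1$ give

$$
\sqrt{\pi_{i,t}}\ge\frac{\sqrt{g(X_t)}+w_{i,t}}{2\sqrt{l_o}}.
$$

Together with (10) and $\|v\|_1\le1$, these facts yield

$$
\frac1{N_k}\sum_{t>N_k}\sqrt{\pi_{i,t}}(X_t^Tv)^2\ge Q-6\lambda\|v\|_1,\qquad Q:=\frac{\sqrt{c_1}}2\Big[\mathrm E_X\{\sqrt g\,(X^Tv)^2\}+\kappa\|v\|_2^2\Big].
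$$

The probabilities $\pi_{i,t}$ use no rewards or arm draws from stage $k$. So Lemma 1 applies conditionally on the earlier stages and on all covariates of stage $k$. It gives

$$
Q+10\lambda\|v\|_1\le96\lambda\sqrt q\|v\|_2 .
$$

It follows that $\|v\|_2\le192\lambda\sqrt q/(\kappa\sqrt{c_1})$, and then that $Q+10\lambda\|v\|_1\le18432\,q\lambda^2/(\kappa\sqrt{c_1})$. Since $\lambda=\sqrt2\lambda_{k+1}$, this proves (11). The total failure probability over all arms is at most $l(2N+11)p_N^{-6}\le6N^{-4}$. □

*Proof of Proposition 5.* For almost every $x$, some $i^*\in\mathcal I_o$ has $\Delta_{i^*}(x)=0$. Thus $D_k\ge|x^Tv_{i^*,k}|\ge0$. We have

$$
\hat\Delta_{i,k}-\Delta_i=\max_{j\in\mathcal I_o}(x^Tv_{j,k}-\Delta_j)-x^Tv_{i,k}.
$$

The maximum lies in $[-D_k,D_k]$, and $|x^Tv_{i,k}|\le D_k+\Delta_i/2$. Hence $|\hat\Delta_{i,k}-\Delta_i|\le2D_k+\Delta_i/2$, which gives (13).

Now work on $U_{k+1}$, and let $H(x)=\sum_{i\in\mathcal I_o}\sqrt{g_{i,k}(x)}(x^Tv_{i,k+1})^2$. We claim that

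$$
D_{k+1}\le\frac{\delta_k+D_k}4+3H^{2/3}\delta_k^{-1/3}+(1\wedge u_k)\sum_{i\in\mathcal I_o}1\{r_{i,k}<\hat\Delta_{i,k}\le5u_k\}. \tag{A.1}
$$

Fix $x$, let $i$ attain the maximum defining $D_{k+1}(x)$, and put $a=|x^Tv_{i,k+1}|$. Then $0\le D_{k+1}\le a\le1\wedge u_k$ and $\Delta_i\le2a$. By (13),

$$
\hat\Delta_{i,k}\le3a+2D_k\le5u_k .
$$

If $a\le(\delta_k+D_k)/4$, or if $\hat\Delta_{i,k}>r_{i,k}$, then (A.1) follows at once. Otherwise $\delta_k+\hat\Delta_{i,k}\le11a$, and (5) gives $g_{i,k}(x)\ge\delta_k/(11a)$. So $H\ge a^{3/2}\sqrt{\delta_k/11}$, and $a\le3H^{2/3}\delta_k^{-1/3}$. This proves (A.1).

By Jensen's inequality and (11), the second term of (A.1) has mean at most

$$
C(q\lambda_k^2)^{2/3}\delta_k^{-1/3}=Cq^{2/3}s_0^{-1/6}\lambda_k .
$$

For the third term, note that $\mathcal R_k$ contains a point $r^*\in[5u_k,10u_k)$ because $q\le s_*$. Each grid point $r\in(r_{i,k},r^*]$ failed the test in Step 3, and the corresponding intervals $(r/2,r]$ cover $(r_{i,k},r^*]$. With (12),

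$$
P_X(r_{i,k}<\hat\Delta_{i,k}\le5u_k)\le4\lambda_k+2hr^*\le4\lambda_k+20hu_k .
$$

The third term therefore has mean at most $C(\lambda_k+hq^2\lambda_k^2)$.

We have shown that $\mathrm E_XD_{k+1}\le\frac14\mathrm E_XD_k+C'\phi_k$ for a constant $C'\ge1$. Also $\phi_k\le2\phi_{k+1}$ and $D_1\le1/2\le\phi_1$. Induction gives $\mathrm E_XD_k\le4C'\phi_k$. □

### A.3. Proofs for Section 5.2

*Proof of Theorem 1.* Step 1 costs at most $l\tau_0$. The events $U_k^c$ contribute at most $7N^{-3}\sum_k2N_k\le C$.

Condition on the stages before $k$, and suppose $U_k$ holds. The greedy arm has zero estimated gap. By (13), the regret at a visit in the second half, averaged over the arm draw, is at most

$$
4D_k(X_t)+\frac1{l_o}\sum_{i\in\mathcal I_o}\{g_{i,k}(X_t)+w_{i,t}\}\hat\Delta_{i,k}(X_t).
$$

In the first half, the first term alone is a bound. Now $g_{i,k}\hat\Delta_{i,k}\le\delta_k$, and (13) gives $\hat\Delta_{i,k}\le2D_k$ on $\mathcal T_i$. By (9), the conditional expected regret at each visit of stage $k$ is at most

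$$
6\,\mathrm E_XD_k+\delta_k+2p_N^{-6}. \tag{A.2}
$$

Apply Proposition 5 and sum over the stages, using

$$
\sum_kN_k\lambda_k\le4\sqrt{N\log p_N},\qquad\sum_kN_k\lambda_k^2\le2\log p_N\log N. \tag{A.3}
$$

This proves the theorem. Both choices of $\tau_0$ in Corollary 1 satisfy (8) under the stated conditions, so the corollary follows by substitution. □

*Proof of Theorem 2.* It suffices to prove the implication for $1\le s_0\le q$. Since $\mathcal P(1)\subset\mathcal P(q)$, the case $s_0=q$ gives the unconditional bound, and that bound covers $s_0>q$.

*(a) Parameters.* Let $B=\sqrt{s_0N\log p}$ and $c_0=10^{-6}$. In Section 2.3 take

$$
d=\lceil q^{2/3}s_0^{1/3}/2\rceil,\qquad m=\lfloor(q-1)/d\rfloor,\qquad M=\lfloor p^{2/5}\rfloor,\qquad\epsilon=c_0\sqrt{\log p/N}.
$$

Then $d\le\min(q-1,q^{2/3}s_0^{1/3})$ and $q/4\le dm\le q-1$. Also $1+dmM^2\le p$ and $dm\epsilon\le c_0$. So Proposition 1 applies, and

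$$
N\omega\ge\frac{c_0}{32}\,q^{2/3}s_0^{-1/6}\sqrt{N\log p}.
$$

If the expected regret on the base problem exceeds $N\omega/1024$, we are done. Otherwise it is at most $B'=\min(B,N\omega/1024)$. Let $T$ count the hard visits at which arm 2 is played, and put $\bar n=32B'/\omega\le N/32$. By Markov's inequality, $T>\bar n$ has probability at most $1/32$ in the base problem.

Modify the strategy so that it plays arm 1 forever once its count exceeds $\bar n$. In every problem this leaves the probability of $T>\bar n$ unchanged.

*(b) Indistinguishability.* At every visit, generate the type, the sign vector and the array $\xi$ independently, and include all three in the history. For the modified strategy, define three laws of this history:

- $P_0$ is the law in the base problem.
- $\bar P$ is the mixture over alternatives, with $J$ and $J'$ uniform and independent.
- $\bar Q$ is the mixture in which arm 2 has its base mean at easy visits and its alternative mean at hard visits. The latter mean depends on $J$ only.

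To compare $\bar P$ with $\bar Q$, condition on $J$. Apply Lemma 2 with the $dm$ hidden indices $J'$, the signs in coordinates $(a,J_a,b,j')$, and amplitude $\epsilon$. The active rounds are the easy visits at which arm 2 is played, so there are at most $N$. The relevant quantities are

$$
Ndm\epsilon^2\le c_0^2q\log p,\qquad N\epsilon^2=c_0^2\log p .
$$

To compare $\bar Q$ with $P_0$, apply Lemma 2 with the $d$ hidden indices $J$, the variables $\xi_{a,j}$, and amplitude $\alpha=m\epsilon$. The active rounds are the hard visits at which arm 2 is played, so there are at most $\bar n+1$. Since $\alpha\le q\epsilon/d$ and $d^{3/2}\ge q\sqrt{s_0/8}$,

$$
Nd\alpha^2\le c_0^2q^2\log p,\qquad(\bar n+1)\alpha^2\le\frac{256B\alpha}{\sqrt d}+\alpha^2\le800c_0\log p. \tag{A.4}
$$

We have $q^2\le p^{1/3}$ and $M\ge p^{2/5}/2$. In both comparisons the divergence is therefore at most

$$
3c_0^2(\log p)\,p^{1/3-2/5+4300c_0}\le3c_0^2(\log p)\,p^{-1/30}\le34c_0^2 .
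$$

By Pinsker's inequality, convexity and the triangle inequality, the total variation distance between $\bar P$ and $P_0$ is at most $1/32$. Hence $T>\bar n$ has probability at most $1/16$ under the mixture of alternatives, for the original strategy as well.

*(c) Regret.* Let $G\le N$ count the hard visits with $X^T\beta_2\ge\omega$. Proposition 1 gives $\mathrm EG\ge N/8$, and $R_N\ge\omega(G-\bar n)1(T\le\bar n)$. The average expected regret over the alternatives is thus at least

$$
\omega\,(N/8-N/16-N/32)=N\omega/32. \qquad\square
$$

*Proof of Proposition 6.* Let $c_0$ and $M$ be as above, and put

$$
m=2C_1,\qquad d=\lfloor(q-1)/m\rfloor,\qquad\alpha=c_0\sqrt{d/m}\,\frac{\log p}B,\qquad\omega=\frac{\alpha\sqrt{d/m}}8 .
$$

Among the coordinates $2,\dots,p$, form disjoint blocks of size $m$ indexed by $(a,j)\in[d]\times[M]$. At an easy visit, each block is an independent, uniformly chosen sign vector with sum zero, and the other coordinates are independent signs. At a hard visit, the first coordinate is $-4\omega$ and the others are independent and uniform on $[-1,1]$. Let $\xi_{a,j}$ be the average of the uniform variables in block $(a,j)$.

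The rewards and base coefficients are as in Section 2.3. Alternative $J$ adds $\alpha/m$ to $\beta_2$ throughout the blocks $(a,J_a)$. The added vector has $\ell_1$ norm $d\alpha\le c_0$ and does not change the mean at easy visits. At hard visits $X^T\beta_2=\omega(8S-1)$, where $S$ is a sum of $dm$ uniform variables divided by $\sqrt{dm}$. As before, $P(S\ge1/4)>1/4$, and Assumption 1 holds.

We check the eigenvalues. At easy visits each block has covariance $\frac m{m-1}(I-\mathbf 1\mathbf 1^T/m)$. Its quadratic form is at least $\|u\|_2^2/2$ on $C_1$-sparse vectors $u$, so the base problem is in $\mathcal P^\circ(1)$.

For an alternative and any $u=(u_1,u')$, the easy visits contribute at least $u_1^2/4$ to $\mathrm E\{(u^TX)^21_{\mathcal T_i}\}$. Given a hard visit, each $\mathcal T_i$ has probability at least $1/4$, while $|u^TX|<\|u'\|_2/12$ has probability at most $1/8$ by Ball's bound. The hard visits thus contribute at least $\|u'\|_2^2/2304$. So each alternative is in $\mathcal P(q)\subset\mathcal P^\circ(q)$.

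Now repeat the proof of Theorem 2, with $\bar n$ defined in the same way. Here $\bar P=\bar Q$, and the two bounds needed from (A.4) hold because

$$
Nd\alpha^2\le c_0^2q^2\log p,\qquad(\bar n+1)\alpha^2\le256B\alpha\sqrt{m/d}+\alpha^2\le257c_0\log p .
$$

Some member of $\mathcal P^\circ(q)$ therefore has expected regret at least $N\omega/1024$. Finally, $N\omega=c_0dN\log p/(8mB)$ and $d\ge q/(4m)$. □

### A.4. Proofs for Section 6

*Proof of Theorem 3.* Split a vector $v$ into blocks of $q$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|v\|_2+\|v\|_1/\sqrt q$. Hence

$$
(v^T\Sigma v)^{1/2}\le\sqrt\Lambda\,(\|v\|_2+\|v\|_1/\sqrt q).
$$

On $U_k$ with $k\ge2$, (11) now gives $\mathrm E_XD_k\le\sum_{i\in\mathcal I_o}\mathrm E_X|X^Tv_{i,k}|\le C\sqrt{\Lambda q}\,\lambda_k$. Also $D_1\le\lambda_1$. Insert these bounds in (A.2) and use (A.3). □

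*Proof of Theorem 4.* Condition on the stages before $k$, suppose $U_k$ holds, and put $\bar u=C_*\bar q\lambda_k\ge u_k$. Then $|\hat\Delta_{i,k}-\Delta_i|\le2u_k$ almost surely.

We first show that $r_{i,k}\le10\bar u$ when (12) holds. For $\bar q=s_*$ this follows from the definition of $\mathcal R_k$. If $h\ge2L+2$, every $r>4u_k$ satisfies

$$
\hat P_{N_k}(r/2<\hat\Delta_{i,k}\le r)\le P(0<\Delta_i\le3r/2)+4\lambda_k<hr,
$$

so $r_{i,k}\le4u_k$.

Consequently, an arm with $\Delta_i(X_t)>12\bar u$ is not greedy, has $g_{i,k}(X_t)=0$, and has $\Delta_i(X_t)\le2\hat\Delta_{i,k}(X_t)$. Set $w_{i,t}=0$ in the first half of the stage. Then

$$
\sum_i\pi_{i,t}\Delta_i(X_t)\le\sum_{i\in\mathcal I_o}\Big[\Delta_i(X_t)1\{\Delta_i(X_t)\le12\bar u\}+w_{i,t}\hat\Delta_{i,k}(X_t)\Big].
$$

The first term in brackets has mean at most $144L\bar u^2$. For the second, note that $\hat\Delta_{i,k}\le2u_k$ on $\mathcal T_i$. It is positive there only if the greedy arm $j$ has $0<\Delta_j\le2u_k$. By (9), the second term has mean at most $4l_oLu_k^2+2p_N^{-6}$.

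Allowing for the failure of (12), the expected regret per visit is at most $CL\bar q^{\,2}\lambda_k^2+CN^{-4}$. Sum using (A.3), and treat Step 1 and the events $U_k^c$ as in the proof of Theorem 1. □

## B. Ancillary lemmas and proofs

**Lemma 1.** *In (7), condition on the covariates and on the probabilities $\pi_t=\pi_{i,t}$. Suppose the indicators $Z_t=1(I_t=i)$ are independent Bernoulli$(\pi_t)$ variables, independent of the errors, and the errors are independent and satisfy (2). Let $\hat\beta$ minimize (7) and put $v=\hat\beta-\beta_i$. Then $\|v\|_1\le1$ and $\|v\|_0\le2s_*$. With probability at least $1-5p_N^{-6}$,*

$$
\frac1m\sum_t\sqrt{\pi_t}\,(X_t^Tv)^2+16\lambda\|v\|_1\le96\lambda\min(1,\sqrt q\|v\|_2).
$$

*Proof.* The first two claims hold because $\hat\beta$ and $\beta_i$ are both feasible. Let $\eta_t=1/(\sqrt{\pi_t}+\lambda)$. Then

$$
\eta_t\le1/\lambda,\qquad\pi_t\eta_t^2\le1,\qquad0\le\sqrt{\pi_t}-\pi_t\eta_t\le\lambda .
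$$

Put $\hat G=m^{-1}\sum Z_t\eta_tX_tX_t^T$ and $z=m^{-1}\sum Z_t\eta_t\varepsilon_{i,t}X_t$. We use Bernstein's inequality with $x=8\log p_N=8m\lambda^2$.

Taking $V=m$ and $b=1/\lambda$ shows that each entry of $\hat G$ is within $7\lambda$ of its mean. Hence

$$
\Big|\hat G-\frac1m\sum_t\sqrt{\pi_t}X_tX_t^T\Big|_\infty\le8\lambda. \tag{B.1}
$$

Taking $V=m/\lambda^2$ and $b=1/\lambda^2$ gives $\sum Z_t\eta_t^2\le8m$. Given such $Z_t$, the sub-Gaussian tail bound yields $\|z\|_\infty\le12\lambda$. These statements fail with total probability at most $(2p^2+1+2p)p_N^{-8}\le5p_N^{-6}$.

Let $\mathcal V$ be the support of $\beta_i$. Comparing the objective at $\hat\beta$ and at $\beta_i$ gives

$$
v^T\hat Gv\le2z^Tv+48\lambda(\|\beta_i\|_1-\|\hat\beta\|_1)\le96\lambda\|v_{\mathcal V}\|_1-24\lambda\|v\|_1 .
$$

Now use (B.1), $\|v\|_1^2\le\|v\|_1$ and $\|v_{\mathcal V}\|_1\le\min(1,\sqrt q\|v\|_2)$. □

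**Lemma 2.** *Let $J$ be uniform on $[M]^d$. In each of $N$ rounds, a context is drawn from a fixed law, independently of $J$ and of the past. It includes independent mean-zero variables $\xi_{a,j}\in[-1,1]$ for $a\in[d]$ and $j\in[M]$. A strategy then chooses an action. The context and the action determine a number $\mu$ and an indicator $A\in\{0,1\}$ that the round is active. The response is a sign with mean*

$$
\mu+A\alpha\sum_a\xi_{a,J_a},\qquad\text{where }\alpha\ge0\text{ and }|\mu|+d\alpha\le1/2 .
$$

*Suppose there are never more than $n_0$ active rounds. Let $P$ be the law of the history, averaged over $J$, and let $P_0$ be its law when $\alpha=0$. Then*

$$
\mathrm{KL}(P\,\|\,P_0)\le\frac{4Nd\alpha^2}{3M}\exp\Big(\frac{16}3n_0\alpha^2\Big).
$$

*Proof.* The $\chi^2$ divergence between signs with means $y,y'\in[-1/2,1/2]$ is $(y-y')^2/(1-y'^2)\le\frac43(y-y')^2$, and it bounds their Kullback–Leibler divergence.

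Let $\nu_{n,a}$ be the posterior law of $J_a$ before round $n$. The new context and action do not change the posterior. So under $P$, the response is conditionally a sign with mean $\mu+A\alpha\sum_{a,j}\nu_{n,a}(j)\xi_{a,j}$. The chain rule, $A\le1$ and the independence of the $\xi_{a,j}$ give

$$
\mathrm{KL}(P\,\|\,P_0)\le\frac43\alpha^2\sum_{n=1}^N\sum_{a=1}^d\mathrm E\|\nu_{n,a}\|_2^2. \tag{B.2}
$$

Fix $n$ and $a$. By Jensen's inequality, revealing all coordinates of $J$ other than $J_a$ can only increase the expected squared norm of the posterior. Condition on those coordinates, and let $f_j$ be the density of the history before round $n$ when $J_a=j$. The expected squared norm is then

$$
\frac1M\int\frac{\sum_jf_j^2}{\sum_{j'}f_{j'}}\le\frac1{M^3}\sum_{j,j'}\int\frac{f_j^2}{f_{j'}},
$$

by the inequality between the arithmetic and harmonic means.

The response means under $j$ and $j'$ differ by at most $2\alpha A$. In each round, the new factor of the likelihood ratio therefore has conditional second moment at most $1+\frac{16}3\alpha^2A$ under $j'$. It follows that the squared likelihood ratio, multiplied by $\exp(-\frac{16}3\alpha^2\sum A)$, is a supermartingale under $j'$. Thus $\int f_j^2/f_{j'}\le\exp(\frac{16}3n_0\alpha^2)$, and

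$$
\mathrm E\|\nu_{n,a}\|_2^2\le M^{-1}\exp\Big(\frac{16}3n_0\alpha^2\Big).
$$

Substituting this in (B.2) completes the proof. □
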